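# How Many Mistakes Does Altruism Need? A Sharp Lower Bound for the Emergence of Cooperation without Refusal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Chavalarias's model of partner selection without refusal, altruists cannot invade a selfish population until neutral drift has supplied enough reciprocators. We remove the reciprocators, let each move be misplayed with probability $\varepsilon$, and ask how small $\varepsilon$ can be if one altruist is to take over. We keep the model's accumulated payoffs and its one-parameter prisoner's dilemma, and allow every rule by which agents choose among their own random contacts, past and present. Below an explicit rate $\varepsilon^*$, fixation is exponentially unlikely in the population size under all these rules, even omniscient ones. The bound is sharp for long-lived agents when the strength $p$ of the dilemma and the rate $e$ of forced random matching satisfy $e<1-2p$. In that regime, a rule that stores one name and uses only observed behaviour attains it asymptotically: any constant above $4p/(1-e)$ first-move mistakes per lifetime gives a fixation probability bounded away from zero as the population grows. We also find the exact threshold for the original address book.

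## *Introduction*

An altruist who cannot refuse anyone may still prosper by being in demand. Chavalarias (2005) showed how this can happen when agents keep the names of cooperative partners in an address book. But popularity is worthless to the first altruist in a selfish society, since all its visitors defect and it earns nothing from them. His scenario for emergence therefore begins with a slow neutral spread of reciprocators.

The situation changes if selfish agents sometimes cooperate by mistake. Each visit then has a small positive value, and a popular altruist collects the mistakes of many visitors. This paper determines how many mistakes are needed, and how much a better use of the address book can reduce that number. The results concern the stochastic process with $N$ agents, with no separation of time scales and no weak-selection approximation.

## 1. Errors and partner selection in dynamic population games

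### 1.1 Popularity and behavioural variation

Two known ideas lie behind our mechanism. The first is that many interactions can compensate for a low payoff per interaction. Besides Chavalarias (2005), see Pacheco, Traulsen and Nowak (2006), where fast link turnover rescales the payoff matrix, and Bara, Turrini and Andrighetto (2022). The second is that partner choice feeds on variation in behaviour. McNamara et al. (2008) showed this in evolutionary simulations of choosiness and cooperation. Russell, Leung and Turrini (2026) proved that population variance is necessary for cooperation to emerge among policy-gradient learners, in a mean-field analysis of particular switching rules.

These works study specified mechanisms of partner choice. Svoboda and Chatterjee (2024) instead design static networks that amplify cooperation. We know of no earlier bound on the error rate needed for emergence that holds over a whole class of selection rules and is matched by a construction.

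### 1.2 Emergence without refusal

For the error-free address book, Chavalarias (2005, Proposition 2) finds in a mean-field approximation that the selfish state resists rare altruists. He concludes that altruists, reciprocators and selfish agents form a minimal set for emergence. In his Section 4.4 he expects errors in actions to lower cooperation, and he asks how they interact with errors in partner selection.

We answer this question for emergence in populations of altruists and selfish agents. Proposition 2 below extends his impossibility result to all rules of the class and to all error rates below $\varepsilon^*$. Proposition 3 shows that, under the conditions stated there, it can be extended no further. Proposition 4 shows that errors can make reciprocators unnecessary even with the original address book.

## 2. The model: address books with trembling hands

### 2.1 Definition of the game and strategies

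Fix $p\in(0,\frac12)$, $e,\theta\in(0,1)$ and $\varepsilon\in[0,\frac12)$. We use the parameterization $r=1-p$ adopted in the source. The row player earns:

| | C | D |
|---|---|---|
| **C** | $1-p$ | $0$ |
| **D** | $1$ | $p$ |

The total payoff of an encounter therefore lies in $[2p,2]$. There are $N$ agents, one at each of $N$ sites. *Altruists* always intend to play C and *selfish agents* always intend to play D. Period $t$ has three steps.

1. Each agent draws a *contact* uniformly among the other agents. With probability $e$ it is *forced* to take this contact as its partner. Otherwise the selection rule chooses its partner.
2. Each agent plays once, as first mover, with its partner. The partner cannot refuse. Each move is reversed independently with probability $\varepsilon$.
3. Each agent dies independently with probability $1-\theta$ and is replaced by a newborn with no contacts. Each newborn is an altruist with probability $b_{t+1}$, the altruists' share of all payoffs earned in period $t$.

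We start with one newborn altruist, known to nobody, and $N-1$ selfish agents with arbitrary pasts. Let $\rho_N$ be the probability that the population eventually consists only of altruists. Altruism **emerges** if $\liminf_N\rho_N>0$. It is **blocked** if $\rho_N\le C\exp(-N/C)$ for some constant $C$.

### 2.2 Rules for choosing a partner

A rule is **admissible** if the partner is always the agent's current contact or one of its living earlier contacts. The choice may depend on the entire history, including everybody's type, but not on future random draws. Referrals are excluded, as are names learned only as second mover.

An admissible rule is **local** if all agents apply the same randomized function, independent of $N$, to their own record as first mover. This record contains when the agent was forced, which contacts it played, what they replied, and which have died. It may contain the types of past partners, but not the agent's own type or moves. How a rule treats a contact drawn twice will not matter.

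We study three local rules. In each, dead agents' names are erased, and an agent with no stored name plays its contact.

- **Address book** (Chavalarias 2005). Store every partner who replies C. When not forced, choose uniformly among the stored names.
- **Recognition.** When no name is stored, store the partner if it is an altruist. When not forced, play the stored agent.
- **One name.** When no name is stored, store the partner if it replies C. When not forced, play the stored agent, and if it replies D, erase its name with probability $\omega$.

Recognition observes types. The other two rules observe only behaviour.

## 3. Analytical study of the model

Throughout, we write
$$c=p(1-2\varepsilon),\qquad q(m)=\varepsilon+(1-2\varepsilon)m,\qquad \ell=\frac{\theta^2}{1-\theta^2},\qquad w_j=(1-\theta)\theta^j .$$
On average, an altruist facing a selfish agent earns $\varepsilon$, and its opponent earns $1-\varepsilon$. Two selfish agents earn $P=\varepsilon+c$ each, and two altruists earn $R=1-P$ each. Note that $\varepsilon<P<R$.

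### 3.1 The fitness function

Consider an agent of age $a$ in period $t$, where newborns have age $0$. Its **circle** has $n=a+2$ members: the agent itself, called the *owner*, and its $a+1$ contacts. The circle also records the members' births and deaths up to $t$, the owner's random coins, and the error draws of the encounters the owner initiated. Dates are counted back from $t$, and $d(x)$ is the time since the birth of member $x$. The circle's *encounter* is the one that the owner initiates in period $t$.

In the **ideal circle**, $a$ has law $w$ and the contacts are independent. Each contact has an age with law $w$ when drawn, and then survives each period with probability $\theta$. We write $\langle\cdot\rangle$ for expectation over the ideal circle.

A **payoff bound** for a type is a function $\varphi(x)\in[0,2]$ of a circle and one of its members, not depending on the types, with the following property. Whenever the members occupy distinct sites and $x$ is the only member of that type, $x$ earns at most $\varphi(x)$ in the encounter. Under a local rule this payoff is determined by the circle, so there are exact bounds, $\varphi_A$ for altruists and $\varphi_S$ for selfish agents.

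Now fix a local rule and a sequence $\beta=(\beta_0,\beta_1,\dots)$ in $[0,1]$. Make each member $x$ of the ideal circle an altruist independently with probability $\beta_{d(x)}$. Define:

- $W(\beta)$, the mean total payoff of the encounter;
- $W_A(\beta)$, the part of it that goes to altruists;
- $g_a(\beta)$, the probability that an owner of age $a$ has an altruist partner.

For a constant sequence $m\in(0,1)$, define $v(m)$ by
$$\sum_a w_ag_a(m)=m+m(1-m)v(m).$$
Thus $v(m)$ is the mean number of offers received by an altruist minus the number received by a selfish agent. The fitness function is
$$\Gamma(m)=q(m)v(m)-2c .$$

To see why, suppose the two players are independently altruists with probabilities $x$ and $y$. The altruists' mean payoff minus $m$ times the mean total is
$$F_m(x,y)=\big(\varepsilon-m(R-P)\big)(x+y)+2(R-\varepsilon)xy-2mP .$$
We have $F_m(m,m)=-2cm(1-m)$ and $\partial_yF_m(m,y)=q(m)$. Hence
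$$W_A(m)-mW(m)=m(1-m)\Gamma(m). \tag{1}$$
Since $\langle n^2\rangle<\infty$, we have $W_A(m)=m\langle\sum_x\varphi_A(x)\rangle+O(m^2)$ and $W(m)=2P+O(m)$. The symmetric expansions hold near $m=1$. So $\Gamma$ extends continuously to $[0,1]$, with
$$\Gamma(0)=\Big\langle\sum_x\varphi_A(x)\Big\rangle-2P,\qquad \Gamma(1)=2R-\Big\langle\sum_x\varphi_S(x)\Big\rangle. \tag{2}$$

During an invasion the composition changes within a lifetime, so we also need a comparison for non-constant $\beta$. Call a local rule **monotone** if $g_a(\beta)\ge g_a(m)\ge m$ for every $a$ whenever all $\beta_j\ge m$. Both partial derivatives of $F_m$ are nonnegative on $[m,1]^2$, because $R-\varepsilon\ge R-P>0$. For a monotone rule and $\beta\ge m$, it follows that
$$W_A(\beta)-mW(\beta)=\sum_aw_aF_m(\beta_a,g_a(\beta))\ \ge\ \sum_aw_aF_m(m,g_a(m))=m(1-m)\Gamma(m). \tag{3}$$

**Proposition 1.**

*(a) If an admissible rule has a payoff bound for altruists with $\langle\sum_x\varphi(x)\rangle<2P$, altruism is blocked. In particular, it is blocked under a local rule with $\Gamma(0)<0$.*

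*(b) If $\varepsilon>0$, the rule is local and monotone, and $\Gamma>0$ on $[0,1]$, altruism emerges.*

The appendix contains the proof. •

### 3.2 A lower bound for every rule

**Proposition 2.** *Altruism is blocked under every admissible rule if*
$$\varepsilon<\varepsilon^*:=\frac{2p}{4p+(1-e)\ell}.$$

**Proof.** Given the encounter's error draws, let $\sigma_1$ and $\sigma_2$ be what an altruist would earn against a selfish agent as first and as second mover. Both have mean $\varepsilon$ and are independent of the rest of the circle. The following is a payoff bound for altruists under any admissible rule:

- $\varphi=\sigma_1$ for the owner;
- $\varphi=\sigma_2$ for the current contact;
- $\varphi=\sigma_2$ for an earlier contact if it is alive and the owner is not forced, and $\varphi=0$ otherwise.

For $j\ge1$, the owner drew a contact $j$ periods ago with probability $\theta^j$. That contact is still alive with probability $\theta^j$. Therefore
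$$\Big\langle\sum_x\varphi(x)\Big\rangle=\varepsilon\big(2+(1-e)\ell\big).$$
This is less than $2P=2\varepsilon+2p(1-2\varepsilon)$ exactly when $\varepsilon<\varepsilon^*$. Apply Proposition 1(a). •

On average an agent makes $\varepsilon/(1-\theta)$ first-move mistakes in its life, and
$$\frac{\varepsilon^*}{1-\theta}\longrightarrow\frac{4p}{1-e}\qquad(\theta\to1).$$
No amount of memory or information lets an admissible rule succeed with fewer.

### 3.3 One name is enough

**Proposition 3.**

*(a) If $(1-e)\theta^2\ge2p$ and $\varepsilon>\varepsilon^*$, altruism emerges under recognition.*

*(b) Let $e<1-2p$ and $k>4p/(1-e)$. For all $\theta$ close enough to $1$, altruism emerges at error rate $\varepsilon=k(1-\theta)$ under the one-name rule with $\omega=\sqrt{1-\theta}$.*

**Proof.** In both rules, an agent with an empty memory stores a partner of type $X$ with some probability $\alpha_X$. After choosing a stored agent of type $X$, it erases the name with some probability $\lambda_X$.

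| Rule | $\alpha_A$ | $\alpha_S$ | $\lambda_A$ | $\lambda_S$ |
|---|---|---|---|---|
| Recognition | $1$ | $0$ | $0$ | $0$ |
| One name | $1-\varepsilon$ | $\varepsilon$ | $\omega\varepsilon$ | $\omega(1-\varepsilon)$ |

In the ideal circle, the contact drawn $j$ periods ago is an altruist with probability $\gamma=\sum_iw_i\beta_{i+j}$. Its type is independent of the other contacts and of its remaining lifetime. The memory is therefore a Markov chain on the ordered states $S<\varnothing<A$, started at $\varnothing$. Its state probabilities evolve by
$$
\begin{aligned}
x_A'&=\theta\big[(1-(1-e)\lambda_A)x_A+\gamma\alpha_Ax_\varnothing\big],\\
x_S'&=\theta\big[(1-(1-e)\lambda_S)x_S+(1-\gamma)\alpha_Sx_\varnothing\big].
\end{aligned}\tag{4}
$$
Since $\alpha_X\le1-\lambda_X$, the transition law is stochastically increasing in the state. It is also increasing in $\gamma$. In the three states the partner is an altruist with probabilities $e\gamma$, $\gamma$ and $e\gamma+1-e$, which increase in the same way. Hence $g_a(\beta)\ge g_a(m)$ when $\beta\ge m$.

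For constant $m$,
$$g_a(m)-m=(1-e)m(1-m)\Big(\frac{x_A}{m}-\frac{x_S}{1-m}\Big).$$
This is nonnegative by induction in (4), because $\alpha_A\ge\alpha_S$ and $\lambda_A\le\lambda_S$. Both rules are thus monotone.

Averaging (4) over the owner's age gives $\bar x_A=m\tau_A\bar x_\varnothing$ and $\bar x_S=(1-m)\tau_S\bar x_\varnothing$, where
$$\tau_X=\frac{\alpha_X}{1/\ell+(1-e)\lambda_X}.$$
Consequently
$$v(m)=\frac{(1-e)(\tau_A-\tau_S)}{1+m\tau_A+(1-m)\tau_S}.$$
Once the denominator is cleared, the inequality $\Gamma(m)>0$ is affine in $m$. It therefore holds on $[0,1]$ if and only if it holds at both ends:
$$
\begin{aligned}
(1-e)(\tau_A-\tau_S)\,\varepsilon&>2c(1+\tau_S),\\
(1-e)(\tau_A-\tau_S)(1-\varepsilon)&>2c(1+\tau_A).
\end{aligned}\tag{5}
$$

In case (a), $\tau_A=\ell$ and $\tau_S=0$. The first inequality is $\varepsilon>\varepsilon^*$. The second is $(1-e)\theta^2(1-\varepsilon)>2p(1-2\varepsilon)$, which follows from the hypothesis.

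In case (b), let $\theta\to1$. Then $\varepsilon\ell\to k/2$, $\tau_A/\ell\to1$ and $\tau_S\to0$. The first inequality tends to $(1-e)k/2>2p$. The second, divided by $\tau_A$, tends to $1-e>2p$. Both hold by hypothesis.

Proposition 1(b) completes the proof. •

The rule in (b) works because it forgets slowly. A selfish agent stored by accident is dropped after a vanishing fraction of a lifetime, while an altruist is almost never dropped for its few mistakes. Using rare random transitions in place of memory is an idea of Hellman and Cover (1970).

### 3.4 The threshold of the address book

For $q\in(0,1]$ put
$$G(q)=\frac{1-\theta}{eq\theta}\Big(1-\prod_{j\ge1}(1-eq\theta^j)\Big),\qquad u(q)=\frac{(1-e)(1-G(q))}{1-(1-e)G(q)},$$
and put $u(0)=0$.

**Proposition 4.** *Under the address book, altruism emerges if $u(\varepsilon)>2p$ and is blocked if $u(\varepsilon)<2p$. The function $u$ is strictly increasing. Altruism is blocked whenever $\varepsilon\le\varepsilon^*/(1-2p)$.*

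**Proof.** Work in the ideal circle with $\beta\ge m$. Suppose that the contact of a given period is an altruist with probability $\gamma\ge m$. An empty book then gains a name with probability $q(\gamma)$, and a non-empty book gains one with probability $eq(\gamma)$. Each name then survives with probability $\theta$. Since at most one name is added, the new size is stochastically increasing in the old size and in $\gamma$.

Condition on the deaths, the forcing and choice coins, and the first replies of the contacts. These determine the book and the choice made from it. A stored agent is then an altruist with probability
$$\frac{\gamma(1-\varepsilon)}{q(\gamma)}\ \ge\ \frac{m(1-\varepsilon)}{q(m)}=m+\frac{m(1-m)(1-2\varepsilon)}{q(m)},$$
where $\gamma$ refers to the period in which it was drawn. Together with the comparison of sizes, this shows that the rule is monotone.

Now let $\beta$ be the constant $m$, write $q=q(m)$, and let $\tilde u$ be the probability that the partner comes from the book. The last display gives $v(m)=\tilde u(1-2\varepsilon)/q$, so
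$$\Gamma(m)=(1-2\varepsilon)(\tilde u-2p). \tag{6}$$

We claim that $\tilde u=u(q)$. The age-averaged law of the size is the stationary law of the size chain with a reset to $0$ at each death of the owner. Modify this chain so that an empty book also gains a name with probability $eq$. At age $a$, the modified book is empty with probability $\Pi_a=\prod_{j=1}^a(1-eq\theta^j)$. Since $\Pi_a-\Pi_{a+1}=eq\theta^{a+1}\Pi_a$, the average over ages telescopes:
$$\sum_aw_a\Pi_a=G(q). \tag{7}$$
The two chains have the same excursions away from $0$, and the original leaves $0$ with $1/e$ times the probability. Its stationary odds of a non-empty book are therefore $(1-G)/(eG)$. Multiplying the corresponding probability by $1-e$ proves the claim.

By (7), $G$ is strictly decreasing, so $u$ is strictly increasing. The minimum of (6) is thus at $m=0$, where $q=\varepsilon$. Proposition 1 gives the threshold.

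Finally, $u(\varepsilon)\ge2p$ is equivalent to $(1-e)(1-2p)(1-G(\varepsilon))\ge2pe$, and (7) gives $1-G(\varepsilon)\le e\varepsilon\ell$. So it requires
$$\varepsilon\ge\frac{2p}{(1-e)(1-2p)\ell}>\frac{\varepsilon^*}{1-2p}.\qquad •$$

Table 1 evaluates these formulas at the parameters of the source's first simulation.

| Rule | Result |
|---|---|
| Any admissible rule | blocked below $\varepsilon^*\approx1.68\%$ |
| Recognition | emerges above $\varepsilon^*$ |
| One name, $\omega=0.2$ | emerges at $\varepsilon=2.3\%$, by (5) |
| Address book | threshold $\varepsilon\approx8.7\%$ |

*Table 1: error rates needed for emergence when $e=p=0.3$ and $\theta=0.99$.*

## 4. Conclusions

### 4.1 Emergence in one step

The need for three types is not robust to errors. Above the thresholds found here, one altruist can take over an arbitrarily large selfish population, with no neutral phase. Under the original address book, the condition for emergence only becomes easier as $\varepsilon$ rises toward $\frac12$. For long-lived agents with $e<1-2p$, the best admissible rule needs $4p/(1-e)$ first-move mistakes per lifetime, which is fewer than two.

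### 4.2 Popularity without assortment

None of the three rules uses the chooser's type. In the ideal circle at constant composition, the types of the two players are independent. The whole advantage of altruism is the term $q(m)v(m)$, which comes from receiving more offers. This supports Chavalarias's explanation by popularity and extends it to the first altruist.

### 4.3 Limits and perspectives

A rare altruist must receive more than $2c/\varepsilon$ extra offers per period. The mechanism therefore depends, as the source model does, on accumulated payoffs and on encounters that carry no participation cost. Masuda (2007) shows how much such costs can matter. We have not treated reciprocators in the presence of errors, so the source's conjecture on sustainability with three types is not settled here. Rules using referrals, or names learned as second mover, lie outside our lower bound.

# Mathematical Appendix

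We separate the initial growth, the passage through intermediate frequencies and the final elimination, as is usual for invasions (see Champagnat 2006). Constants $C$ do not depend on $N$, on time or on the configuration, and $N$ is taken large. An event is *negligible* if its probability is at most $C\exp(-N/C)$.

Besides Chernoff's binomial bounds, we use two inequalities for a function $Y$ of $N$ independent inputs (Boucheron, Lugosi and Massart 2013).

- *Efron–Stein.* If $Y^{(j)}$ is obtained by resampling input $j$, then $\operatorname{Var}Y\le\frac12\sum_j\mathbb E(Y-Y^{(j)})^2$.
- *Bounded differences.* If changing one input changes $Y$ by at most $D$, then $\Pr(|Y-\mathbb EY|>s)\le2\exp(-2s^2/(ND^2))$.

## I. Sums over circles

Attach the following independent variables to each site and period: a death indicator, the site of the contact, the forcing coin, the rule's coin, the two error draws of the encounter initiated there, and a uniform *label* in $[0,1]$. An agent born at date $s$ is an altruist if and only if its label is at most $b_s$. The *bundle* of a site is the collection of all its variables. From now on, circles include their members' labels. Payoff bounds do not depend on labels.

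We may restart the clock at the beginning of any period, just after replacement, and call that period $0$. We then replace the variables already used by fictitious independent copies, extending to all negative times. The bundles become independent stationary sequences, independent of the true past, and we define circles from them.

A circle is *old* if some member was born at a date $\le0$. It is *degenerate* if two of its contacts were drawn at the same site. A circle that is neither old nor degenerate describes the true agents. Given $a$, a circle is degenerate with probability at most $n^2/N$, and otherwise it has the ideal conditional law.

Each $d(x)$ is stochastically at most $a$ plus an independent variable with law $w$, conditionally on $a$. Hence
$$\Big\langle n^j\sum_x\kappa^{-d(x)}\Big\rangle<\infty\qquad\text{for all }j\ge0,\ \kappa\in(\theta,1]. \tag{8}$$

Let $f$ be a function of circles with values in $[0,2]$, constant on degenerate circles. Write $Y(f)=\sum_if_i$ for its sum over the $N$ circles of a given period.

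***Lemma 1.*** *Fix $\eta,B>0$. The following hold uniformly in $f$ and in $\mu\in(0,1]$.*

*(a) If $\langle n^2f\rangle\le B\mu$, then $\Pr(|Y(f)-N\langle f\rangle|>\eta\mu N)\le C/(\mu N)$.*

*(b) The event $|Y(f)-N\langle f\rangle|>\eta N$ is negligible.*

**Proof.** The bound on degeneracy gives $|\mathbb EY(f)-N\langle f\rangle|\le2\langle n^2\rangle$.

(a) Let $I_j$ consist of $j$ and the sites whose circle has a contact at site $j$. Resampling bundle $j$ leaves $I_j$ unchanged and affects only the terms $f_i$ with $i\in I_j$. For nonnegative numbers, $(Z-Z')^2\le Z^2+Z'^2$. Efron–Stein and Cauchy–Schwarz therefore give
$$\operatorname{Var}Y(f)\le\sum_j\mathbb E\Big(\sum_{i\in I_j}f_i\Big)^2\le\sum_i\mathbb E\Big[f_i^2\sum_{j:\,i\in I_j}|I_j|\Big].$$
Condition on the bundles of $i$ and of its contact sites. There are at most $n$ of these, and they determine $f_i$. Any other site draws a contact at $j$ during its occupant's life with probability at most $1/((1-\theta)(N-1))$. So each of the at most $n$ sets $I_j$ in the inner sum has conditional mean size at most $n+1/(1-\theta)$. It follows that
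$$\operatorname{Var}Y(f)\le C\big(N\langle n^2f\rangle+\langle n^4\rangle\big).$$
Chebyshev's inequality proves (a) when $\mu N$ exceeds a constant. Otherwise the claim is trivial.

(b) Choose $H$ with $\theta^H\le\eta/20$. Owners of age at least $H$ contribute at most $\eta/10$ to $\langle f\rangle$. Their number is binomial, so outside a negligible event they contribute at most $\eta N/5$ to $Y(f)$.

It remains to treat $f\mathbf 1_{a<H}$. Given all death indicators and labels, its $N$ terms are independent and bounded, so their sum concentrates around its conditional mean. Changing the death indicators and labels of one site changes this conditional mean by at most $2+2H$, since any other owner of age below $H$ has a contact there with probability at most $H/(N-1)$. Two applications of bounded differences finish the proof. •

## II. The first periods

***Lemma 2.*** *Fix an admissible rule and an integer $L\ge1$.*

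*(a) From the initial state of Section 2.1, the event $\max_{1\le s\le L}b_s>z$ is negligible for each fixed $z>0$.*

*(b) If $\varepsilon>0$ and there are at least $M$ altruists in period $0$, then $b_1,\dots,b_L\ge p\varepsilon\theta^LM/(4N)$, except with probability at most $C\exp(-M/C)$.*

**Proof.** (a) Fix $\mu>0$ and suppose that there are at most $\mu N$ altruists in each of the periods $0,\dots,t$, with $t<L$. Outside a negligible event, at most $2\mu N$ agents draw an altruist contact in each of these periods. Then at most $(2L+1)\mu N$ encounters of period $t$ involve an altruist. Hence $b_{t+1}\le B\mu$, where $B=(2L+1)/p$. Outside another negligible event, the next period has at most $(1+2B)\mu N$ altruists. Iterate $L$ times, starting from a sufficiently small $\mu$.

(b) An altruist that misplays its first move earns at least $p$. In each of the periods $0,\dots,L-1$, the number of original altruists who are alive and do so dominates $\mathrm{Bin}(M,\varepsilon\theta^L)$. The total payoff is at most $2N$. Apply Chernoff's bound. •

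## III. Elimination of a rare type

Fix either type and call it the *target*. Let $z_t$ be its share, $b_t$ or $1-b_t$. Let $W_0$ be the mean total payoff of an encounter between two agents of the other type.

***Lemma 3.*** *Suppose that the target has a payoff bound with $\langle\sum_x\varphi(x)\rangle<W_0$. Then there are $z\in(0,\frac12)$ and $L$ such that, from any configuration, the following event is negligible: $z_1,\dots,z_L\le z$, and the target is never eliminated.*

**Proof.** Put $\Phi_\kappa=\langle\sum_x\varphi(x)\kappa^{-d(x)}\rangle$. By (8) and dominated convergence, we can choose $\kappa\in(\theta,1)$ and $\eta>0$ with
$$\Phi_\kappa+3\eta<\kappa(W_0-3\eta).$$
We use two deterministic envelopes: the constant one $m_s=z$, and the decreasing one $m_s=z\kappa^{\max(s-L,0)}$. For $t\ge L$ and $d\geq 0$, both satisfy
$$m_{t-d}\le\min(z,m_t\kappa^{-d}),\qquad m_t\ge z\kappa^t,\qquad m_{t+1}\ge\kappa m_t .$$

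*Step 1: one period.* Call a member born at date $s$ *suspect* if its label would give it the target type when $z_s=m_s$. This has probability $m_s$. For $t\ge L$, define two functions of circles.

- If the circle is old, is degenerate, or has at least two suspects, put $f=2$ and $h=0$.
- Otherwise, if $x$ is its only suspect, put $f=\varphi(x)$ and $h=0$.
- Otherwise put $f=0$, and let $h$ be the total payoff of two non-target agents under the encounter's error draws.

If $z_s\le m_s$ for $1\le s\le t$, every target agent born at these dates is suspect. In that case $z_{t+1}\le Y(f)/Y(h)$.

An ideal circle is old when $\max_xd(x)\ge t$. The probability $o_t$ of this event satisfies
$$o_t\le\frac{m_t}{z}\Big\langle\mathbf 1_{\max d\ge L}\sum_x\kappa^{-d(x)}\Big\rangle .$$
Union bounds over suspects and pairs of suspects give
$$\langle f\rangle\le m_t\Phi_\kappa+2zm_t\Big\langle n\sum_x\kappa^{-d(x)}\Big\rangle+2o_t,\qquad \langle h\rangle\ge W_0-2z\langle n\rangle-2o_t .$$
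Choose first $z$ small and then $L$ large, so that $\langle f\rangle\le m_t(\Phi_\kappa+2\eta)$ and $\langle h\rangle\ge W_0-2\eta$. The same estimates with the weight $n^2$ give $\langle n^2f\rangle\le Cm_t$.

By Lemma 1, the probability that the envelope is first exceeded at date $t+1$ is at most $C/(m_tN)$. For the constant envelope this event is negligible.

*Step 2: one attempt at elimination.* Use the decreasing envelope, and let $t_1=O(\log N)$ be the first date with $m_{t_1}\le K/N$. The failure probabilities for $L\le t\le t_1$ sum to at most $C/K$. Fix $K$ so that this is at most $\frac14$.

The expected number of owners in period $t_1$ who are suspect or born at a date $\le0$ is at most
$$Nm_{t_1}\langle\kappa^{-a}\rangle+N\theta^{t_1}\le C_1K$$
for a constant $C_1$. By Markov's inequality, with probability at least $\frac12$ one of two things happens:

- some $z_s$ with $s\le L$ exceeds $z$;
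- period $t_1$ has at most $4C_1K$ target agents, and $z_{t_1+1}\le K/N$.

In the second case the next replacement eliminates the target with probability at least $(1-\theta)^{4C_1K}(1-K/N)^N$. So from any configuration, with probability bounded away from zero, within $t_1+1$ periods either the target is eliminated or its share exceeds $z$.

*Step 3: repetition.* Repeat Step 2 $N$ times. Outside a negligible event, one of these two outcomes occurs before date $N^2$. By Step 1 with the constant envelope, it is negligible that $z_1,\dots,z_L\le z$ and the share later exceeds $z$ before date $N^2$. •

## IV. Growth of the altruists' share

***Lemma 4.*** *Assume the hypotheses of Proposition 1(b) and fix $z\in(0,\frac12)$. There are $H$, $C$ and $\eta\in(0,1]$ such that, from any configuration, for all $t\ge H$ and $m\in(0,1-z]$,*
$$\Pr\big(b_{t-H+1},\dots,b_t\ge m\ \text{ and }\ b_{t+1}<(1+\eta)m\big)\le\frac{C}{mN}.$$

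**Proof.** Call a circle *$H$-fresh* if it is non-degenerate and all $d(x)<H$. Such a circle has at most $H+1$ members, and it is not old when $t\ge H$. The probability $\delta_H$ that the ideal circle is not $H$-fresh tends to $0$ as $H\to\infty$.

*Small $m$.* Since $\Gamma(0)>0$, (2) lets us choose $H_1$ and then $y\in(0,1)$ such that
$$(1-y)^{H_1}\Big\langle\mathbf 1_{H_1\text{-fresh}}\sum_x\varphi_A(x)\Big\rangle>2P+2\delta_{H_1}+2(H_1+1)y. \tag{9}$$
For $m\le y$, define two functions of circles.

- Put $f=\varphi_A(x)$ if the circle is $H_1$-fresh, $x$ has label at most $m$, and all other labels exceed $y$. Otherwise put $f=0$.
- Let $h$ be the total payoff of two selfish agents if the circle is $H_1$-fresh and all labels exceed $y$. Otherwise put $h=2$.

Then $\langle f\rangle/m$ is at least the left side of (9), $\langle h\rangle$ is at most its right side, and $\langle n^2f\rangle\le Cm$. If the last $H_1$ values of $b$ lie in $[m,y]$, then $b_{t+1}\ge Y(f)/Y(h)$. By Lemma 1, this ratio is at least $(1+\eta)m$ for a fixed $\eta\in(0,1]$, except with probability $C/(mN)$.

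Suppose instead that $b_{t-d}>y$ for some $d<H_1$. Consider the owners of age $d$ who have label at most $y$ and misplay their first move. They are altruists, and each earns at least $p$. For every $d<H_1$ their number is binomial, with mean at least $Nw_{H_1}y\varepsilon$. Outside a negligible event, therefore,
$$b_{t+1}\ge 2m_1,\qquad\text{where } m_1=p\,w_{H_1}y\varepsilon/8 .$$
This proves the lemma for $m\le m_1$ and any $H\ge H_1$.

*The remaining $m$.* Let $F>0$ be the minimum of $m(1-m)\Gamma(m)$ on $[m_1,1-z]$. Choose $H\ge H_1$ with $\delta_H\le F/16$.

For $\beta\in[0,1]^H$, declare a member $x$ of an $H$-fresh circle an altruist when its label is at most $\beta_{d(x)}$. Let $f_\beta$ be the resulting payoff to altruists and $h_\beta$ the total payoff. On all other circles put $f_\beta=0$ and $h_\beta=2$.

We claim that, outside a negligible event, $Y(f_\beta)$ and $Y(h_\beta)$ lie within $NF/8$ of $N\langle f_\beta\rangle$ and $N\langle h_\beta\rangle$ for all $\beta$ simultaneously. To see this, divide $[0,1]^H$ into cubes of side $\Delta$. As $\beta$ ranges over one cube, $f_\beta$ and $h_\beta$ can vary only on fresh circles in which some label lies in the corresponding side of the cube. These circles have ideal probability at most $(H+1)\Delta$. Apply Lemma 1(b) to their indicator, and to $f_\beta$ and $h_\beta$ at one corner of each cube. A small fixed $\Delta$ gives the claim.

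We may therefore take the random value $\beta=(b_t,\dots,b_{t-H+1})$. Extend it by $\beta_j=m$ for $j\ge H$. Then $\langle f_\beta\rangle\ge W_A(\beta)-2\delta_H$ and $\langle h_\beta\rangle\le W(\beta)+2\delta_H$. If $\beta\ge m$, inequality (3) shows that the altruists' payoff in period $t$, minus $m$ times the total payoff, is at least
$$N(F-4\delta_H-F/4)\ge NF/2 .$$
The total payoff is at most $2N$, so $b_{t+1}\ge m+F/4$. Decrease $\eta$ to $F/4$ if necessary. •

## V. Proof of Proposition 1

(a) Apply Lemma 3 with the altruists as target and $W_0=2P$, and then Lemma 2(a). Outside a negligible event, the altruists are eliminated. The statement for local rules follows from (2).

(b) Since $\Gamma(1)>0$, (2) lets us apply Lemma 3 with the selfish agents as target and $W_0=2R$. Take $z$ and $L$ from that lemma, and then $H$ and $\eta$ from Lemma 4. Define levels
$$\mu_j=\min\{1-z,\ (1+\eta)^jK/N\}.$$
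Suppose that $b$ is at least $\mu_j$ throughout a block of $H$ dates. By $H$ applications of Lemma 4, it is at least $\mu_{j+1}$ throughout the next block, apart from an event of probability at most $HC/(\mu_jN)$.

Continue until $b\ge1-z$ has held for $L$ consecutive dates, which takes a deterministic number of blocks. The failure probabilities sum to at most $C/K+O(1/N)$. Fix $K$ so that this is at most $\frac14$ for large $N$.

By Lemma 2(b), there is a constant $M$ such that, from any configuration with at least $M$ altruists, $b_1,\dots,b_H\ge K/N$ with probability at least $\frac34$. From such a configuration, the selfish share is thus at most $z$ on a prescribed run of $L$ dates with probability at least $\frac12$. By Lemma 3, the altruists take over with probability at least $\frac12-o(1)$.

Finally, the single initial altruist misplays its first move with probability $\varepsilon$, and then $b_1\ge p/(2N)$. In that case the number of newborn altruists dominates $\mathrm{Bin}\big(N,(1-\theta)p/(2N)\big)$. This variable converges in law to a Poisson variable with positive mean, so it is at least $M$ with probability bounded away from zero. Hence $\liminf_N\rho_N>0$. •
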